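# The Proximal Dimension and the Query Complexity of Nonconvex Nonsmooth Black-Box Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known zeroth-order (ZO) proximal methods for nonconvex finite sums need $O(\min\{d\sqrt n/\epsilon,\ d/\epsilon^{3/2}\})$ function queries to bring the squared gradient mapping below $\epsilon$. This bound does not depend on the regularizer. We introduce the *proximal dimension* $D\le d$, which is defined for every convex regularizer and is at most the number of degrees of freedom of its proximal operator. With no further assumption on the losses, we reduce the leading term of the query complexity to
$$\tilde O\big(\min\{\sqrt{dDn}/\epsilon,\ \ D/\epsilon^{3/2}+\sqrt{dD}/\epsilon\}\big)$$
while keeping $O(1/\epsilon)$ proximal calls. In an explicit parameter range, we show that this is optimal up to logarithmic factors among all randomized algorithms that use exact function values. For nonnegative losses with an $L_1$ penalty, the query complexity is logarithmic in $d$, even when all gradients are dense.

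**Keywords:** Nonconvex optimization, Zeroth-order methods, Variance reduction, Gaussian width, Lower bounds

## Introduction

We study the composite problem
$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
The losses $f_i$ are smooth and may be nonconvex. The regularizer $h$ is proper, closed and convex. One stochastic zeroth-order (SZO) call returns one value $f_i(x)$, and one proximal oracle (PO) call evaluates the proximal operator of $h$.

Kazemi and Wang (2024) analyzed two variance-reduced methods for (1). Their Theorem 1 and Corollary 2 give $O(d\min\{n^{2/3}/\epsilon,\epsilon^{-5/3}\})$ SZO calls for ZO-PSVRG+. Their Theorem 9 and Corollary 10 give $O(d\min\{\sqrt n/\epsilon,\epsilon^{-3/2}\})$ for ZO-PSPIDER+, which uses the recursive estimator of Nguyen et al (2017) and Fang et al (2018). The second rate also appears in Ji et al (2019) and is, to our knowledge, the best available for (1). The recent method ZIVR of Zhang and Tang (2026) avoids full batches but needs $O(dn^{2/3}/\epsilon)$ calls.

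Recent lower bounds concern $h=0$. Xia and Yuan (2026) show that the factor $d$ is necessary for one smooth function in high dimension. Peng et al (2026) settle the dependence on $n$ for first-order methods. Smaller dimension factors are known for sparse or compressible gradients (Wang et al, 2018; Cai et al, 2022). The closest work to ours is Shao and Albayrak (2022), with variance reduction added in Shao et al (2022). They obtain a logarithmic dependence on $d$ by mirror descent in the $\ell_1$ geometry, for the stationarity measure of that geometry. This leaves the following question: *How many queries does an arbitrary convex regularizer save, for the usual gradient mapping and with no structure in the losses?* Table 1 summarizes our answer.

## Main Contributions

Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. Put $R=\min\{nd,\ d+D\sigma^2/\epsilon\}$.

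1) Under the assumptions of Kazemi and Wang, $\tilde O(R+\sqrt{DR}\,L\Delta/\epsilon)$ SZO calls suffice (Theorem 1 and Corollary 2). Up to logarithms, the choice $D=d$ recovers their best rate, and in general the leading term is smaller by a factor between $\sqrt{d/D}$ and $d/D$.

2) We bound $D$ for smooth and nonsmooth regularizers (Proposition 3). This gives a logarithmic dependence on $d$ for $L_1$ penalties, and $d_1+d_2$ in place of $d_1d_2$ for nuclear-norm penalties (Corollary 4).

3) We prove the lower bound $\tilde\Omega(\sqrt{DR}\,L\Delta/\epsilon)$ (Theorem 5). In particular, the geometric mean $\sqrt{dD}$ in the finite-sum regime cannot in general be replaced by $D$.

All proofs are in the supplemental materials.

**Table 1:** Leading term of the SZO complexity for (1), with $L,\Delta,\sigma$ treated as constants.

| Method | SZO complexity |
|---|---|
| ZO-PSVRG+ (Kazemi and Wang, 2024) | $O(\min\{dn^{2/3}/\epsilon,\ d/\epsilon^{5/3}\})$ |
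| ZIVR (Zhang and Tang, 2026) | $O(dn^{2/3}/\epsilon)$ |
| ZO-PSPIDER+ (Kazemi and Wang, 2024); Ji et al (2019) | $O(\min\{d\sqrt n/\epsilon,\ d/\epsilon^{3/2}\})$ |
| ZO-PSPIDER-PD (Corollary 2) | $\tilde O(\min\{\sqrt{dDn}/\epsilon,\ D/\epsilon^{3/2}+\sqrt{dD}/\epsilon\})$ |
| Any algorithm, in the range of Theorem 5 | $\tilde\Omega$ of the same expression |

## Implications of the Proposed Analysis

Earlier analyses control the Euclidean norm of the gradient error, which costs a factor $d$. A proximal step is sensitive to only about $D$ directions of an independent Gaussian error. A recursive estimator, however, is correlated with the iterate, and the sensitive directions move with the iterate. We overcome this by showing that, for every smooth $f$, the nearly stationary points of (1) have the covering numbers of an $O(D)$-dimensional set. The algorithm never has to find this set or any subspace.

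The gain requires $D\ll d$. For the penalty $\lambda\|x\|_1$, our bound on $D$ is useful when $\lambda^2\gg L\Delta/d$, up to logarithms. The method takes an upper bound on $D$ as input and relies on exact function values.

## Preliminaries

Let $x_0\in\operatorname{dom}h$ and $F(x_0)-\inf F\le\Delta$. With $L$ from Assumption 1 below and $0<\epsilon\le L\Delta$, write
$$\tau=L\Delta/\epsilon,\qquad \eta=1/(4L),\qquad \mathcal L=\{x:F(x)\le F(x_0)\}.$$
The letters $C$ and $c$ denote positive absolute constants that may change between lines, and $B(x,r)$ is a closed Euclidean ball. The Gaussian width of a set $K$ is $w(K)=\mathbb E\sup_{y\in K}\langle u,y\rangle$, where $u\sim\mathcal N(0,I)$.

For a smoothing parameter $\mu>0$, we use the differences
$$\delta_i(x,u)=\frac{f_i(x+\mu u)-f_i(x)}{\mu},\qquad \hat\nabla f_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu e_j)-f_i(x-\mu e_j)}{2\mu}e_j .$$
Smoothness gives
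$$|\delta_i(x,u)-\langle\nabla f_i(x),u\rangle|\le \tfrac12L\mu\|u\|^2,\qquad \|\hat\nabla f_i(x)-\nabla f_i(x)\|\le\tfrac12\sqrt dL\mu.\tag{2}$$

The exact step $\bar x=\operatorname{Prox}_{\eta h}(x-\eta\nabla f(x))$ is the minimizer of
$$\Phi_x(y)=\langle\nabla f(x),y-x\rangle+h(y)+\frac{\|y-x\|^2}{2\eta}.$$
The gradient mapping is $g_\eta(x)=(x-\bar x)/\eta$.

**Definition 1** A random point $\hat x$ is $\epsilon$-accurate if $\mathbb E\|g_\eta(\hat x)\|^2\le\epsilon$.

**Definition 2** Let $K(x,r)=\{y:\Phi_x(y)\le\Phi_x(\bar x)+r^2/(2\eta)\}$. For $m\in[1,\infty]$, the *proximal dimension* $D_m$ is the least $D\ge1$ such that
$$w(K(x,r))\le r\sqrt D\quad\text{whenever }x\in\mathcal L\text{ and }1\le Lr/\sqrt\epsilon\le m+36\sqrt\tau .$$

Strong convexity gives $K(x,r)\subset B(\bar x,r)$. Hence $D_m\le D_\infty\le d$ for every instance. Gaussian widths play a similar role in convex statistical estimation (Chandrasekaran et al, 2012; Chatterjee, 2014).

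## ZO Proximal Stochastic Method (ZO-PSPIDER-PD)

Algorithm 1 modifies the random-direction version of ZO-PSPIDER+. It uses Gaussian directions and clipped samples, and it measures epochs by path length. Given $m\ge1$ and $D$, set
$$r_0=\frac{\eta\sqrt\epsilon}4,\quad \rho=mr_0,\quad \Lambda=\frac{6\Delta}{\sqrt\epsilon},\quad \ell=C_1\log(2m\tau),\quad \nu^2=\frac{\epsilon}{C_2D\ell^2},\quad \mu\le\frac{\sqrt\epsilon}{C_3Ld^{3/2}\tau^3},$$
where $C_1,C_2,C_3$ are large absolute constants. Let $\chi$ clip a number to $[-\nu,\nu]$. Each sample $(i_j,u_j)$ is a fresh uniform index together with a fresh standard Gaussian vector.

Inside an epoch, the estimator is
$$\hat v_t=\hat v_{t-1}+\sum_{j=1}^{b_t}\chi\Big(\frac{\delta_{i_j}(x_t,u_j)-\delta_{i_j}(x_{t-1},u_j)}{b_t}\Big)u_j,\qquad b_t=\Big\lceil\frac{2L^2\rho\|x_t-x_{t-1}\|}{\nu^2}\Big\rceil.\tag{3}$$
An epoch starts with one of three options. Option (A) is $\hat v_t=\frac1n\sum_i\hat\nabla f_i(x_t)$. Options (B) and (C) are
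$$\hat v_t=\tilde g+\sum_{j=1}^{\mathcal B}\chi\Big(\frac{\delta_{i_j}(x_t,u_j)-\langle\tilde g,u_j\rangle}{\mathcal B}\Big)u_j,\qquad \mathcal B=\lceil2A^2/\nu^2\rceil,\tag{4}$$
with the following choices, where $\sigma$ and $G$ are defined in the next section.

- **(B)** Take $A^2=73(\sigma^2+\epsilon)$. Compute $\hat\nabla f_i(x_t)$ for $\lceil8\ell\rceil$ independent uniform indices. Among balls centered at one of these vectors and containing more than half of them, take a smallest one, and let $\tilde g$ be its center (Nemirovski and Yudin, 1983).
- **(C)** Take $A^2=G^2+\epsilon$ and $\tilde g=0$.

**Algorithm 1** ZO-PSPIDER-PD

For $t=0,1,2,\dots$:

1. If $t=0$, or the path from the start of the current epoch to $x_t$ is longer than $\rho$, start a new epoch and compute $\hat v_t$ by (A), (B) or (C). Otherwise use (3).
2. Set $x_{t+1}=\operatorname{Prox}_{\eta h}(x_t-\eta\hat v_t)$.
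3. If $\|x_{t+1}-x_t\|\le2r_0$ or $\sum_{j\le t}\|x_{j+1}-x_j\|>\Lambda$, stop and output $\hat x=x_t$.

## Convergence Analysis for ZO-PSPIDER-PD

**Assumption 1** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

These are the assumptions of Kazemi and Wang, with the second written for true gradients. We also let $G$ satisfy $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2$ on $\mathcal L$. Both $\sigma=\infty$ and $G=\infty$ are allowed.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $1\le m<\infty$ and $D_m\le D\le d$. Put*
$$R=\min\{nd,\ \ d+D\sigma^2/\epsilon,\ \ D+DG^2/\epsilon\},$$
*and use option (A), (B) or (C) according to which term is smallest. Then the output of Algorithm 1 is $\epsilon$-accurate. Every run makes at most $49\tau$ PO calls, and its number of SZO calls is*
$$O\Big(\Big[R+\frac{L\Delta}{\epsilon}\Big(\frac Rm+Dm\Big)\Big]\log^2(2m\tau)\Big).\tag{5}$$

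The corresponding bound for ZO-PSPIDER+ has $dm$ in place of $Dm$. It has $ds_n\ge R$ in place of $R$, where $s_n=\min\{n,1+\sigma^2/\epsilon\}$. Taking $m=\sqrt{R/D}$, which is at least $1$, balances (5) and gives the next result.

**Corollary 2** If $D_\infty\le D\le d$, an $\epsilon$-accurate point is found with $O(L\Delta/\epsilon)$ PO calls and
$$\tilde O\Big(R+\frac{L\Delta}{\epsilon}\min\Big\{\sqrt{dDn},\ \ \sqrt{dD}+\frac{D\sigma}{\sqrt\epsilon},\ \ D+\frac{DG}{\sqrt\epsilon}\Big\}\Big)$$
SZO calls.

### Analysis for Particular Regularizers

**Proposition 3**

(a) If $D\ge1$ and $\operatorname{div}\operatorname{Prox}_{\eta h}\le D$ almost everywhere, then $D_\infty\le D$.

(b) Let $f\ge0$, $\Delta=F(x_0)$ and $m\le2\sqrt\tau$. If $h=\lambda\|\cdot\|_1$, then $D_m\le1+CL\Delta\lambda^{-2}\log(2d)$. If $h$ is $\lambda$ times the nuclear norm on $\mathbb R^{d_1\times d_2}$, then $D_m\le1+CL\Delta\lambda^{-2}(d_1+d_2)$.

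The divergence in (a) is the degrees-of-freedom term of Stein (1981). Part (a) applies to differentiable regularizers too. For $h(x)=\frac12x^\top Hx$ the divergence is $\operatorname{tr}(I+\eta H)^{-1}$, which can stay bounded as $d$ grows.

**Corollary 4** Let Assumption 1 hold, let every $f_i\ge0$, and let $\Delta=F(x_0)$. For $h=\lambda\|\cdot\|_1$, an $\epsilon$-accurate point is found with
$$O\big((1+L\Delta\lambda^{-2}\log(2d))\,\tau^{3/2}\log^2(2\tau)\big)$$
SZO calls. For the nuclear norm, the same holds with $d_1+d_2$ in place of $\log(2d)$.

## Lower Bound for ZO Proximal Methods

**Theorem 5** *There is an absolute constant $C_0$ for which the following holds with $q=\lceil C_0\log(2nd)\rceil$. Let $q^3\le D\le d$ and $R=\min\{nd,\ d+D\sigma^2/\epsilon\}$, and suppose*
$$q\sqrt{R/D}\le\tau\le\sqrt{DR}.\tag{6}$$
*Then there is a closed convex set containing $x_0=0$, with indicator function $h$, that has the following property. Take any randomized algorithm that knows $h$ and makes at most $q^{-5}\tau\sqrt{DR}$ SZO calls, at arbitrary points. There are losses satisfying Assumptions 1 and 2, with $F(0)-\inf F\le\Delta$ and $D_\infty\le D$, on which its output is not $\epsilon$-accurate.*

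This matches Corollary 2 with $G=\infty$, up to logarithms. The left inequality in (6) says that $\tau\sqrt{DR}$ dominates the additive term $R$. The right inequality is a high-dimension condition, and we do not prove optimality without it. The bound is a worst case over regularizers, so a particular $h$ may allow fewer queries.

## Conclusion

The regularizer alone can lower the query complexity of nonconvex black-box optimization. The factor $d$ of ZO-PSPIDER+ becomes $\sqrt{dD}$ in the finite-sum regime and $D$ in the stochastic regime. Both are optimal up to logarithms in the range (6). Removing the right inequality in (6) remains open.

## Supplemental Materials

We use three standard facts. The first two are in Boucheron et al (2013), and the third is in Pinelis (1994, Section 3).

- **(F1)** If the points of a finite set $Y$ are at mutual distance at least $a$, then $a\sqrt{\log|Y|}\le Cw(Y)$.
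- **(F2)** If $Z$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\Pr(Z>\mathbb EZ+\beta\sqrt{2t})\le e^{-t}$. For $J$ such functions, $\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+\beta\sqrt{2\log J}$.
- **(F3)** If Euclidean martingale differences $X_j$ satisfy $\sum_j\mathbb E_{j-1}(e^{\|X_j\|}-1-\|X_j\|)\le\beta$ almost surely, then $\Pr(\|\sum_jX_j\|\ge\beta+t)\le2e^{-t}$.

Smoothness of $f$ and strong convexity of $\Phi_x$ give
$$F(y)\le f(x)+\Phi_x(y)-\frac{3}{8\eta}\|y-x\|^2,\qquad \Phi_x(\bar x)\le h(x)-\frac{\|x-\bar x\|^2}{2\eta}.\tag{S1}$$
Taking $y=\bar x$ shows that every $x\in\mathcal L$ satisfies
$$\|x-\bar x\|^2\le2\eta\Delta,\qquad \|g_\eta(x)\|^2\le8L\Delta.\tag{S2}$$

**Lemma 6** If $\|x-x'\|\le a$ and $r\ge0$, then $K(x',r)\subset K(x,r+3a)$.

*Proof* Put $z=x-\eta\nabla f(x)$ and $z'=x'-\eta\nabla f(x')$, so that $\|z-z'\|\le\frac54a$. Up to a constant, $\Phi_x(y)=h(y)+\|y-z\|^2/(2\eta)$. For $y\in K(x',r)$, let $\varrho^2=2\eta(\Phi_x(y)-\Phi_x(\bar x))\ge\|y-\bar x\|^2$. Then
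$$\varrho^2=2\eta(\Phi_{x'}(y)-\Phi_{x'}(\bar x))+2\langle z'-z,y-\bar x\rangle\le r^2+\tfrac52a\varrho .$$
Hence $\varrho\le r+\frac52a$. □

Let $X(r)=\{x\in\mathcal L:\|x-\bar x\|\le r\}$. Let $\mathcal R=\{r_0,2r_0,4r_0,\dots,r_*\}$, where $r_*$ is the first term that is at least $\sqrt{2\eta\Delta}$. Thus $r_*\le\sqrt{2\Delta/L}$. For $\tilde x\in\mathcal L$, define
$$N_{\tilde x}(e)=\sup\Big\{\frac{\langle e,y-y'\rangle}{r}:\ r\in\mathcal R,\ x\in X(r)\cap B(\tilde x,\rho),\ y,y'\in K(x,r)\Big\}.$$
This is a seminorm with $N_{\tilde x}(e)\le2\|e\|$. It depends on $f$ and is used only in the analysis. The covering argument below is modeled on those for finite-dimensional attractors (Mañé, 1981).

**Lemma 7** If $D\ge D_m$ and $u\sim\mathcal N(0,I)$, then $\mathbb EN_{\tilde x}(u)\le C\sqrt{D\log(2m\tau)}$.

*Proof* Fix $r\in\mathcal R$, $x\in\mathcal L$ and $a$ with $8r<a\le\rho$. Let $Y$ be a maximal $a/2$-separated subset of $X(r)\cap B(x,a)$. For $x'\in Y$, Lemma 6 gives $\bar x'\in K(x',0)\subset K(x,3a)$. These points $\bar x'$ are separated by at least $a/2-2r\ge a/4$. By (F1) and Definition 2, $|Y|\le e^{CD}$. So $X(r)\cap B(x,a)$ is covered by $e^{CD}$ balls of radius $a/2$ with centers in $\mathcal L$.

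Start from $B(\tilde x,\rho)$ and repeat this halving at most $\log_2m$ times. We cover $X(r)\cap B(\tilde x,\rho)$ by $e^{CD\log(2m)}$ balls of radius at most $8r$ with centers $x_c\in\mathcal L$. If $x$ lies in the ball around $x_c$, then $K(x,r)\subset K(x_c,25r)$ by Lemma 6. Therefore
$$N_{\tilde x}(u)\le\max_{r,\,x_c}\ \sup_{y,y'\in K(x_c,25r)}\frac{\langle u,y-y'\rangle}r .$$
Each supremum is $50$-Lipschitz in $u$ and has mean at most $50\sqrt D$. Since $|\mathcal R|\le C\log(2\tau)$, the claim follows from (F2).

All radii at which we used Definition 2 lie in $[24r_0,\max\{3\rho,25r_*\}]$, which is inside its range. □

**Lemma 8** Let $\tilde x\in\mathcal L$, $x\in\mathcal L\cap B(\tilde x,\rho)$ and $N_{\tilde x}(e)\le\sqrt\epsilon/256$. Put $x^+=\operatorname{Prox}_{\eta h}(x-\eta(\nabla f(x)+e))$.

- If $\|x^+-x\|\le2r_0$, then $\|g_\eta(x)\|^2\le\frac49\epsilon$.
- Otherwise, $F(x^+)\le F(x)-\frac{3}{16}\sqrt\epsilon\,\|x^+-x\|$.

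*Proof* Let $a=\max\{r_0,\|x-\bar x\|\}$. By (S2), some $r\in\mathcal R$ satisfies $a\le r\le2a$. Then $x\in X(r)$, so
$$2\eta\langle e,\bar x-y\rangle\le rr_0/32\qquad\text{for all }y\in K(x,r).\tag{S3}$$
Put $\varrho^2=2\eta(\Phi_x(x^+)-\Phi_x(\bar x))$. Since $x^+$ minimizes $\Phi_x+\langle e,\cdot\rangle$, we have $\varrho^2\le2\eta\langle e,\bar x-x^+\rangle$.

Suppose $\varrho>r$. By convexity, $y=\bar x+(r^2/\varrho^2)(x^+-\bar x)$ lies in $K(x,r)$. It satisfies $2\eta\langle e,\bar x-y\rangle\ge r^2$, which contradicts (S3). Hence $x^+\in K(x,r)$, and (S3) gives $\varrho^2\le a^2/16$. In particular, $\|x^+-\bar x\|\le a/4$.

If $\|x^+-x\|\le2r_0$, it follows that $\|x-\bar x\|\le\frac83r_0=\frac23\eta\sqrt\epsilon$.

If $\|x^+-x\|>2r_0$, then $a=\|x-\bar x\|$. The second inequality in (S1) gives $\Phi_x(x^+)\le h(x)-(a^2-\varrho^2)/(2\eta)\le h(x)$. The first then gives $F(x^+)\le F(x)-\frac3{8\eta}\|x^+-x\|^2$, and $\frac{3}{8\eta}\cdot2r_0=\frac3{16}\sqrt\epsilon$. □

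The next lemma splits each sample into an isotropic part and a dimension-free part, in the manner of Plan et al (2017).

**Lemma 9** Let $N\le2\|\cdot\|$ be a fixed seminorm. Let $(a_j,u_j)$ be a finite adapted sequence, where $u_j\sim\mathcal N(0,I)$ is independent of $a_j$ and of the past. Suppose $\sum_j\mathbb E_{j-1}\|a_j\|^2\le\nu^2$ almost surely. For $\ell\ge1$, with probability at least $1-5e^{-\ell}$,
$$N\Big(\sum_j\big[\chi(\langle a_j,u_j\rangle)u_j-\mathbb E_{j-1}a_j\big]\Big)\le C\nu\big(\sqrt\ell\,\mathbb EN(u)+\ell\big).$$

*Proof* By scaling, take $\nu=1$. Write $a_j=\|a_j\|\hat a_j$ with $\hat a_j$ a unit vector. Put $\zeta_j=\langle\hat a_j,u_j\rangle$ and $c_j=\chi(\|a_j\|\zeta_j)$. Adjoin fresh variables $\zeta_j'\sim\mathcal N(0,1)$, and put $u_j'=u_j+(\zeta_j'-\zeta_j)\hat a_j$. Given the past, $a_j$ and $\zeta_j$, the vector $u_j'$ is standard Gaussian. Moreover,
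$$c_ju_j=c_ju_j'+\xi_j,\qquad \xi_j=c_j(\zeta_j-\zeta_j')\hat a_j .$$

*Bias.* Since $|\chi(s)-s|\le s^2$ and $\mathbb E|\zeta_j|^3\le2$, we have $\|\mathbb E_{j-1}(\xi_j-a_j)\|\le2\mathbb E_{j-1}\|a_j\|^2$. These terms sum to at most $2$.

*Dimension-free part.* Let $X_j=\xi_j-\mathbb E_{j-1}\xi_j$. For $p\ge2$ we have $|c_j|^p\le\|a_j\|^2\zeta_j^2$, so
$$\mathbb E_{j-1}\|X_j\|^p\le2^p\,\mathbb E[\zeta^2|\zeta-\zeta'|^p]\;\mathbb E_{j-1}\|a_j\|^2 .$$
Thus (F3) applies with $\beta=\mathbb E[\zeta^2e^{2|\zeta-\zeta'|}]\le C$. It gives $\|\sum_jX_j\|\le C+\ell$, except with probability $2e^{-\ell}$.

*Isotropic part.* Since $e^{c_j^2}\le1+2c_j^2$, the process $\exp\sum_{i\le j}(c_i^2-2\mathbb E_{i-1}c_i^2)$ is a supermartingale. Hence $\sum_jc_j^2\le\ell+2$, except with probability $e^{-\ell}$. With a fresh standard Gaussian vector $u'$, put
$$\tilde c_j=c_j\mathbf 1\Big\{\sum_{i\le j}c_i^2\le\ell+2\Big\},\qquad U=\sum_j\tilde c_ju_j',\qquad U'=\Big(\ell+2-\sum_j\tilde c_j^2\Big)^{1/2}u'.$$
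For each vector $v$, the process $\exp\sum_{i\le j}(\mathrm i\,\tilde c_i\langle v,u_i'\rangle+\frac12\tilde c_i^2\|v\|^2)$ is a bounded martingale. It follows that $U+U'$ and $U-U'$ both have law $\mathcal N(0,(\ell+2)I)$. By convexity and (F2), except with probability $2e^{-\ell}$,
$$N(U)\le\max_\pm N(U\pm U')\le\sqrt{\ell+2}\,\big(\mathbb EN(u)+2\sqrt{2\ell}\big).$$
Adding the three parts proves the lemma. □

### Proof of Theorem 1

*Cost.* Each nonfinal iteration moves by more than $2r_0$, and these moves total at most $\Lambda=96\tau r_0$. So there are at most $49\tau$ iterations and at most $1+96\tau/m$ epochs. Starting an epoch costs $O(\ell^2R)$ calls. The updates (3) cost
$$4\sum_tb_t\le196\tau+8L^2\rho\Lambda/\nu^2=O(\ell^2Dm\tau).$$
This proves (5).

*Estimation error.* Condition on the history up to the start of an epoch, and suppose that it starts at $\tilde x\in\mathcal L$.

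In option (B), each of the $\lceil8\ell\rceil$ vectors is within $2\sigma+\sqrt\epsilon$ of $\nabla f(\tilde x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\ell}$. The selected ball then has radius at most $2(2\sigma+\sqrt\epsilon)$ and contains one of these vectors. So $\|\tilde g-\nabla f(\tilde x)\|\le6\sigma+3\sqrt\epsilon$, and
$$\frac1n\sum_i\|\nabla f_i(\tilde x)-\tilde g\|^2\le A^2.$$
Condition on such a $\tilde g$. In option (C), this inequality always holds.

To a sample in (4), assign $a_j=(\nabla f_{i_j}(\tilde x)-\tilde g)/\mathcal B$. To a sample in (3), assign $a_j=(\nabla f_{i_j}(x_t)-\nabla f_{i_j}(x_{t-1}))/b_t$. Over the epoch,
$$\sum_j\mathbb E_{j-1}\|a_j\|^2\le\frac{\nu^2}2+\sum_t\frac{\nu^2\|x_t-x_{t-1}\|}{2\rho}\le\nu^2 .$$
Up to iteration $t$, the conditional means telescope to $\nabla f(x_t)-\tilde g$. In option (A), they telescope to $\nabla f(x_t)-\nabla f(\tilde x)$.

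Apply Lemma 9 with $N=N_{\tilde x}$ to the samples up to a given iteration of the epoch, padded with zeros to a fixed length. By Lemma 7, its bound is at most $C\nu\ell\sqrt D\le\sqrt\epsilon/512$ when $C_2$ is large. A union bound over epochs and iterations gives failure probability at most $6(49\tau)^2e^{-\ell}$. This is at most $\frac12(80\tau)^{-2}$ when $C_1$ is large.

It remains to account for finite differences. By (2), and because $\chi$ is $1$-Lipschitz, the norms of the resulting changes in the summands of (3) and (4) have expected total at most $49\tau L\mu(d+2)^{3/2}$ over the run. When $C_3$ is large, Markov's inequality bounds this total by $\sqrt\epsilon/2048$, except with probability $\frac12(80\tau)^{-2}$. The error of option (A) is also at most $\sqrt\epsilon/2048$.

Thus, except with probability $(80\tau)^{-2}$, every epoch that starts at some $\tilde x\in\mathcal L$ satisfies $N_{\tilde x}(\hat v_t-\nabla f(x_t))\le\sqrt\epsilon/256$ throughout.

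*Accuracy.* On this event, induction with Lemma 8 keeps all iterates up to the output in $\mathcal L$. The steps longer than $2r_0$ have total length at most $16\Delta/(3\sqrt\epsilon)<\Lambda$. So the run ends with a step of length at most $2r_0$, and $\|g_\eta(\hat x)\|^2\le\frac49\epsilon$.

On every run, $\|\hat x-x_0\|\le\Lambda$. The map $g_\eta$ is $9L$-Lipschitz, so (S2) gives $\|g_\eta(\hat x)\|\le57\tau\sqrt\epsilon$. Hence
$$\mathbb E\|g_\eta(\hat x)\|^2\le\tfrac49\epsilon+(57/80)^2\epsilon\le\epsilon.\qquad\square$$

### Proof of Proposition 3

(a) Let $\Theta(z)=\max_y\{\langle z,y\rangle-\eta h(y)-\frac12\|y\|^2\}$, so that $\nabla\Theta=\operatorname{Prox}_{\eta h}$. This map is Lipschitz, and Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb E\Theta(z+su)=s\,\mathbb E\operatorname{div}\operatorname{Prox}_{\eta h}(z+su)\le sD\qquad(s>0).$$
Take $z=x-\eta\nabla f(x)$. Every $y\in K(x,r)$ satisfies $\Theta(z+su)\ge\Theta(z)-r^2/2+s\langle u,y\rangle$. Therefore $s\,w(K(x,r))\le(s^2D+r^2)/2$. Choose $s=r/\sqrt D$.

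(b) Let $x\in\mathcal L$ and $\beta=3\sqrt{2L\Delta}$. Since $f\ge0$ is smooth, $\|\nabla f(x)\|^2\le2Lf(x)\le2L\Delta$. By (S2), the subgradient $\zeta=g_\eta(x)-\nabla f(x)\in\partial h(\bar x)$ has norm at most $\beta$. So $\bar x$ has at most $\beta^2/\lambda^2$ nonzero entries, or nonzero singular values. Consequently, for all $v$,
$$h(\bar x+v)-h(\bar x)\ge h(v)-2\beta\|v\|.$$
For the $L_1$ norm this follows from the triangle inequality on the support of $\bar x$. For the nuclear norm it follows in the same way from Mirsky's inequality $\|\bar x+v\|_*\ge\sum_j|\sigma_j(\bar x)-\sigma_j(v)|$ for ordered singular values.

If $\bar x+v\in K(x,r)$, then $\|v\|\le r$ and $h(\bar x+v)-h(\bar x)\le\langle\zeta,v\rangle+2Lr^2$. In the range of Definition 2 we have $Lr\le38\sqrt{L\Delta}$, so
$$h(v)\le r(3\beta+2Lr)\le Cr\sqrt{L\Delta}.$$
Conclude by duality, using $\mathbb E\|u\|_\infty\le\sqrt{2\log(2d)}$ or $\mathbb E\|u\|_{\rm op}\le\sqrt{d_1}+\sqrt{d_2}$. □

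### Proof of Corollary 4

Since $\|\nabla f_i\|^2\le2Lf_i$, we may take $G^2=2L\Delta$. Let $m=\sqrt\tau$, and let $D$ be the smaller of $d$ and the bound in Proposition 3(b). Then $R\le3D\tau$, and (5) gives the claim. □

### The Hard Instance for Theorem 5

The instance is a chain of hidden stages, as in Carmon et al (2020), with noise placed at the current stage, as in Arjevani et al (2023). Each stage hides a sparse vector in dense noise.

We fix large absolute constants in the order $M_0$, $C'$, $C_0$, and set
$$R'=\min\Big\{nd,\max\Big\{d,\frac{D\sigma^2}{C'\epsilon}\Big\}\Big\},\quad M=M_0\sqrt{\frac{R'}D},\quad S=\Big\lceil\frac{\tau}{q^2M}\Big\rceil,\quad k=\Big\lfloor\frac D{q^2}\Big\rfloor,\quad d'=k\Big\lfloor\frac d{2k}\Big\rfloor .$$
Then $R'\le R\le(1+C')R'$, $k\ge q$ and $d/4\le d'\le d/2$. By (6), when $C_0$ is large,
$$SM\le2M_0\tau/q,\qquad Sq\le D/4.\tag{S4}$$

We first work in normalized units. Write $x=(z_1,\dots,z_S,y,y')$, where $z_s\in\mathbb R^q$, $y\in\mathbb R^{d'}$, and $y'$ holds the remaining coordinates. Let $h$ be the indicator of
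$$\{x:\ \|y\|\le1,\ \|y\|_1\le\sqrt k,\ y'=0\}.$$
For each stage $s$, draw the following independently.

- A key $\kappa_s$, uniform on $\{\pm q^{-1/2}\}^q$.
- A signal $\theta_s\in\mathbb R^{d'}$ made of $k$ independent blocks of length $d'/k$. Each block has one nonzero entry $\pm k^{-1/2}$, with uniform position and sign.
- Noise vectors $\xi_{s,i}\sim\mathcal N(0,(M^2/d')I)$, $i\in[n]$. They are all equal if $R'=d$, and independent otherwise. Their mean is $\bar\xi_s$.

Call the instance *regular* if $\|\xi_{s,i}\|\le2M$ and $\sqrt k\|\bar\xi_s\|_\infty\le1/16$ for all $s,i$. Each coordinate of $\sqrt k\,\bar\xi_s$ has variance at most $4M_0^2/q^2$. So regularity fails with probability at most $nd\,e^{-d'/2}+2d^2e^{-cq^2/M_0^2}\le1/16$.

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\varphi(t)=\int_{-\infty}^t\Gamma(a)\Gamma(2M+1-a)\,da,\qquad \psi(t)=\int_{-\infty}^t\Gamma(a+4)\Gamma(2-a)\,da,\qquad \pi(y)=(1-\Gamma(\|y\|-1))\,y .$$
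Thus $\varphi=0$ on $(-\infty,0]$, $\varphi'=1$ on $[1,2M]$, $\psi'=1$ on $[-3,1]$, and $0\le\psi\le6$. The map $\pi$ is the identity on the unit ball, and $\|\pi\|\le2$. With $\Psi_0=1$, put
$$\omega_s=\langle\kappa_s,z_s\rangle-\tfrac12\sqrt{1+\|z_s\|^2},\qquad \Psi_s=\Gamma(\omega_s/M-1),\qquad p_s=\Psi_{s-1}\prod_{j=s}^S(1-\Psi_j),$$
$$E_{s,i}=\langle\xi_{s,i}-\theta_s,\,M\pi(y/M)\rangle-\Gamma\big(4\langle\theta_s,\pi(y)\rangle-2\big)\,\psi(\omega_s).$$
The losses are
$$f_i(x)=\sum_{s=1}^S\Big[\tfrac14\sqrt{1+\|z_s\|^2}-\varphi(\omega_s)\Big]+\sum_{s=1}^Sp_sE_{s,i}.\tag{S5}$$

**Lemma 10** For a regular instance, each $f_i$ is $L_0$-smooth for an absolute constant $L_0\ge1$. Also $\|\nabla f_i-\nabla f\|\le CM$ and $F(0)-\inf F\le CSM$.

*Proof* We first show that, for every unit direction $e$,
$$\sum_s|\partial_ep_s|\le C/M,\qquad \sum_s|\partial_e^2p_s|\le C/M^2.\tag{S6}$$
Toss independent coins $0,\dots,S$ with success probabilities $\Psi_j$. Then $p_s$ is the probability that coin $s-1$ is the last success. In particular $\sum_sp_s\le1$, and each $p_s$ is multilinear in $\Psi$.

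Put $Q_j=\prod_{l>j}(1-\Psi_l)$ and, for $j<j'$, $Q_{jj'}=\prod_{l>j,\,l\ne j'}(1-\Psi_l)$. Coin $j$ matters only when no later coin succeeds, so
$$\sum_s\Big|\frac{\partial p_s}{\partial\Psi_j}\Big|\le2Q_j,\qquad \sum_s\Big|\frac{\partial^2p_s}{\partial\Psi_j\partial\Psi_{j'}}\Big|\le2Q_{jj'}.$$
Also $\sum_j\Psi_jQ_j\le1$ and $\sum_{j<j'}\Psi_j\Psi_{j'}Q_{jj'}\le1$, because each sum adds probabilities of disjoint events.

Let $e_j$ be the $z_j$-part of $e$. Since $(\Gamma')^2\le C\Gamma$, we have $|\partial_e\Psi_j|\le C\sqrt{\Psi_j}\|e_j\|/M$. Where $\omega_j\ge M$ we have $\|z_j\|\ge M$, so $\|\nabla^2\omega_j\|\le1/M$. Hence $|\partial_e^2\Psi_j|\le C\|e_j\|^2/M^2$. The chain rule and the Cauchy–Schwarz inequality now give (S6).

The first sum in (S5) is separable over blocks and has bounded Hessian. By regularity, $|E_{s,i}|\le CM^2$, $\|\nabla E_{s,i}\|\le CM$ and $\|\nabla^2E_{s,i}\|\le C$. With (S6), the second sum has gradient norm at most $CM$ and Hessian norm at most $C$. This proves the first two claims.

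On $\operatorname{dom}h$, the mean $\bar E_s=\frac1n\sum_iE_{s,i}$ satisfies $|\bar E_s|\le8$. Since $0\le\varphi\le2M+1$, the gap is at most $CSM$. □

**Lemma 11** For a regular instance and $\eta=1/(4L_0)$, every $x$ with $\omega_S\le0$ has $\|g_\eta(x)\|\ge1/20$.

*Proof* We first show that $\operatorname{dist}(0,\nabla f+\partial h)\ge1/16$ at every point of $\operatorname{dom}h$ with $\omega_S\le M$. The variables $z_j$ are unconstrained, and the derivative of $\omega_j$ along $\kappa_j$ is at least $1/2$.

Suppose some $\omega_j\in[1,2M]$. By (S6) and $|\bar E_s|\le8$, the derivative of $f$ along $\kappa_j$ is at most $\frac14-\frac12+C/M$. This is at most $-\frac18$ when $M_0$ is large.

Otherwise, every $\Psi_j$ is locally constant with value $0$ or $1$, and $\Psi_S=0$. So exactly one $p_s$ equals $1$ nearby, the others vanish, and $\omega_s<1$. There are two cases.

*Case $\langle\theta_s,y\rangle\le3/4$.* Here $\nabla_yf=\bar\xi_s-a\theta_s$ for some $a\ge1$. The direction $\theta_s-y$ is feasible and has norm at most $2$. By regularity, $\langle\nabla_yf,\theta_s-y\rangle\le\frac18-\frac14$, which gives the bound.

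*Case $\langle\theta_s,y\rangle>3/4$.* Put $\zeta=z_s/\sqrt{1+\|z_s\|^2}$ and $a=\varphi'(\omega_s)+\psi'(\omega_s)$. Then
$$\nabla_{z_s}f=\tfrac14\zeta-a(\kappa_s-\tfrac12\zeta).$$
If $\omega_s\ge-3$, then $a\ge1$ and $\langle\nabla_{z_s}f,\kappa_s\rangle\le-\frac14$. If $\omega_s<-3$, then $0\le a\le1$, $\frac34\le\|\zeta\|^2\le1$ and $\langle\kappa_s,\zeta\rangle\le\frac12$. Hence $\langle\nabla_{z_s}f,\zeta\rangle\ge\frac3{16}-\frac18=\frac1{16}$.

Now suppose $\omega_S(x)\le0$ and $\|g_\eta(x)\|<1/20$. Then $\bar x\in\operatorname{dom}h$ and $\omega_S(\bar x)\le1\le M$. The vector $g_\eta(x)+\nabla f(\bar x)-\nabla f(x)$ lies in $\nabla f(\bar x)+\partial h(\bar x)$ and has norm below $\frac54\cdot\frac1{20}=\frac1{16}$. This is a contradiction. □

The next lemma is a list version of the adaptive sensing bound of Arias-Castro et al (2013). Put $\alpha=1/160$ and $J=\lfloor\alpha^6kM^2\rfloor$. When $C_0$ is large, $4\le J\le nd$.

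**Lemma 12** Fix a stage and drop its index. Suppose a procedure makes at most $J$ adaptive linear measurements of the vectors $\xi_i-\theta$, and then lists at most $J$ vectors of norm at most $2$. The probability that some listed $y$ has $\langle\theta,y\rangle>1/2$ is at most $1/8$.

*Proof* Orthonormalize each measurement against the earlier measurements of the same noise vector. The observations become $\langle\theta,a_j\rangle+(M/\sqrt{d'})Z_j$, with adaptively chosen $\|a_j\|\le1$ and fresh $Z_j\sim\mathcal N(0,1)$.

Add $0$ to the list. After the list is fixed, reveal $Y=\theta+\beta u$, where $u$ is a fresh standard Gaussian vector and $\beta=\alpha/\sqrt{2\log(2J+2)}$. Let $\hat\theta$ maximize $\langle Y,y\rangle$ over the list. By (F2),
$$\mathbb E\max_y\langle\theta,y\rangle\le\mathbb E\langle\theta,\hat\theta\rangle+4\alpha .$$

Use a superscript $b$ for the $b$-th block. Call $b$ *light* if $\sum_j\|a_j^b\|^2\le\alpha^4M^2$ and $\|\hat\theta^b\|^2\le4/(\alpha^2k)$. At most $2\alpha^2k$ blocks are not light. They contribute at most $2\sqrt2\,\alpha\le3\alpha$ to $\langle\theta,\hat\theta\rangle$.

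Fix $b$ and condition on the other blocks of $\theta$. Abort the procedure just before $\sum_j\|a_j^b\|^2$ would exceed $\alpha^4M^2$. Let $P_v$ be the law of the resulting transcript, including $Y$, when $\theta^b=v$. Under the prior, $\mathbb Evv^\top=I/d'$. The chain rule for relative entropy gives
$$\mathbb E_v\,\mathrm{KL}(P_0\,\|\,P_v)\le\frac{\alpha^4}2+\frac1{2k\beta^2}\le\alpha^4,$$
where the last step uses $k\ge q$. By Pinsker's inequality, $\mathbb E_v\|P_v-P_0\|_1\le\sqrt2\,\alpha^2$.

The vector $W=\hat\theta^b\,\mathbf 1\{b\text{ is light}\}$ is a function of this transcript, and $|\langle v,W\rangle|\le2/(\alpha k)$. Since $\mathbb Ev=0$, we have $\mathbb E_v\mathbb E_{P_0}\langle v,W\rangle=0$. Hence $\mathbb E\langle\theta^b,W\rangle\le3\alpha/k$.

Summing over blocks gives $\mathbb E\max_y\langle\theta,y\rangle\le10\alpha$. The maximum is nonnegative, so Markov's inequality finishes the proof. □

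### Proof of Theorem 5

*Scaling.* Put $\gamma=40\sqrt\epsilon$ and $\beta=\gamma L_0/L$. Replace $f_i(x)$ by $\gamma\beta f_i(x/\beta)$ and $h(x)$ by $h(x/\beta)$. For a regular instance, Lemma 10 gives the following.

- Each loss is $L$-smooth.
- The gap is at most $C\epsilon SM/L$, which is at most $\Delta$ by (S4).
- The variance is zero if $R'=d$. Otherwise it is at most $C\epsilon M^2\le CM_0^2\sigma^2/C'\le\sigma^2$.

Moreover, $K(x,r)\subset B(\bar x,r)\cap\operatorname{dom}h$. For $r\ge\sqrt\epsilon/L$ and large $C_0$, (S4) therefore gives
$$w(K(x,r))\le r\sqrt{Sq}+\beta\sqrt{2k\log(2d)}\le r\sqrt D\,\big(\tfrac12+40L_0\sqrt{2/q}\big)\le r\sqrt D .$$
So $D_\infty\le D$. By Lemma 11, an output with $\omega_S\le0$ has $\|g_\eta\|\ge2\sqrt\epsilon$. We return to normalized units for the rest of the proof.

*An ideal oracle.* Fix the random seed of the algorithm, and treat its output as one more query. Since $SJ\ge c\,q^{-4}\tau\sqrt{DR}$ and $J\ge4$, there are at most $SJ/2$ queries when $C_0$ is large.

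The ideal oracle starts in stage $1$. In stage $s$, it processes a query $(i,x)$ as follows.

- If $\langle\theta_s,\pi(y)\rangle>1/2$, the stage ends. The oracle reveals $\kappa_s$, $\theta_s$ and all $\xi_{s,i}$, and processes the same query in stage $s+1$. It halts if $s=S$.
- Otherwise, it answers with (S5), evaluated as if $\omega_j\le0$ for all $j\ge s$.

An answer in stage $s$ depends only on the data of earlier stages and on the one linear measurement $\langle\xi_{s,i}-\theta_s,M\pi(y/M)\rangle$. It equals $f_i(x)$ whenever $\omega_j\le0$ does hold for all $j\ge s$.

*Keys are not guessed.* The ideal process does not use $\kappa_j$ before stage $j$ ends. Also, $\omega_j>0$ requires $\langle\kappa_j,z_j\rangle>\|z_j\|/2$. By Hoeffding's inequality, this has probability at most $e^{-q/8}$ for each query answered in a stage $s\le j$. A union bound over queries and keys gives probability at most $nd^3e^{-q/8}\le1/16$. Outside this event, all ideal answers are correct.

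*Stages are slow.* Call a stage *short* if it ends at one of the first $J$ queries that it processes. When stage $s$ begins, its signal and noise are independent of the past. Consider the run that never ends this stage, and list $\pi(y)$ for its first $J$ queries. Lemma 12 shows that the stage is short with probability at most $1/8$.

A stage that ends without being short has answered at least $J$ queries. So if all stages end, at least $S/2$ of them are short. By Markov's inequality, this has probability at most $1/4$.

*Conclusion.* With probability at least $1-\frac1{16}-\frac1{16}-\frac14>\frac12$, the instance is regular and the true output has $\omega_S\le0$. Averaging over the seed, some regular instance has $\omega_S\le0$ at the output with probability above $1/2$. On the scaled version of that instance, $\mathbb E\|g_\eta(\hat x)\|^2\ge2\epsilon$. □
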